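# The Query Complexity of Black-box Distributional Differential Privacy Estimation with Independent Rows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributional differential privacy (DDP) measures the privacy of a mechanism relative to a class Δ of database distributions. Lu, Magdon-Ismail, Wei and Zikas gave the first black-box DDP estimator, for independent rows and no side information. It solves one classification problem for every distribution, row and pair of row values. We show how far its number of queries can be reduced, for a finite universe, mechanisms with k outputs, and constant ε and accuracy.**

The cost is governed by the *spread* $K$ of $\Delta$, a smoothed Shtarkov sum. For every class, $\Omega(Kk/\log k)$ queries are necessary. Conversely, with $K$ taken at a smaller constant smoothing level, $O(K(k+\log (Kt)))$ non-adaptive queries suffice, where $t$ is a covering number of $\Delta$. This improves to $O(Kk/\log k)$ once $k\ge\log^2(Kt)$. The number $m$ of rows does not appear in these bounds, and the term $K\log(Kt)$ is necessary for some classes.

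For universes of polynomial size, we deduce a characterization of the classes that admit estimators with polynomially many queries. For uniform bits the optimal cost is $\Theta(k/\log k)$, whatever $m$ is. If the bias of each bit is only known to lie within $\zeta$ of $1/2$, polynomially many queries suffice if and only if $\zeta=O(\sqrt{\log m/m})$.

## I. Introduction

A black-box privacy estimator runs a mechanism on databases of its choice and reports, for a given $\varepsilon$, the smallest $\delta$ that the mechanism achieves. For differential privacy (DP) this is infeasible, because a violation can be hidden on a single database [1], [4]. Lu, Magdon-Ismail, Wei and Zikas [1] proposed two ways around the obstacle. *Relative DP* restricts attention to a list of databases and their neighbors. *Distributional DP* (DDP) [2] assumes that the database is drawn from some member of a class $\Delta$, and so applies even to deterministic mechanisms such as voting rules [3].

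For $m$ independent rows over a universe $\mathcal U$, the DDP estimator of [1] trains and tests $|\Delta|\,m\,|\mathcal U|^2$ classifiers, each on fresh samples. This leaves two questions.

*Efficiency.* The authors of [1] remark that an estimator must pay for each neighboring database it tests. Must a DDP estimator likewise pay for each row? Sharing random samples among the rows helps, but an estimator that only sees independent random databases needs $\Omega(\log m)$ of them, even for uniform bits (see Section II).

*Generality.* An analyst seldom knows the data distribution exactly, so natural classes are infinite. The class of all product distributions contains the point masses, and DDP for this class is just DP. Estimation therefore becomes infeasible somewhere between one distribution and all of them. Where?

### A. Our Contributions

We answer both questions for independent rows, no side information, a finite universe and $k$ possible outputs. The accuracy $\alpha$ and the parameter $\varepsilon$ are constants. We count queries only, and do not restrict the running time of the estimator or of the mechanism.

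The *spread* $K_\gamma$ of $\Delta$ is the least mass of a measure that dominates, up to error $\gamma$, every distribution obtained from a member of $\Delta$ by overwriting one row.

*a) A lower bound for every class:* For every $\Delta$ and constant $\gamma\in(2\alpha,1)$, every adaptive estimator needs $\Omega(K_\gamma\,k/\log k)$ queries (Theorem 1). The cost of covering the databases and the cost of the output alphabet thus multiply.

*b) An estimator that does not pay for the rows:* Let $\gamma=\alpha/(20e^\varepsilon)$, and let $t\le|\Delta|$ be the size of a $\gamma$-net of $\Delta$ in total variation. Theorem 2 gives a non-adaptive estimator with
$$O\Big(K_\gamma\cdot\frac{k+\ell}{\log(2+k/\ell)}\Big)\ \text{queries},\qquad \ell=\log(K_\gamma kt).$$
This is $O(K_\gamma k/\log k)$ when $k\ge\log^2(K_\gamma t)$. Theorem 3 shows that the term $K_\gamma\ell$ is needed for some classes, already when $k=2$.

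The estimator *folds* the rows into a number of buckets that depends only on $K_\gamma,k,t$ and $\gamma$. Rows in one bucket are driven by the same random number, up to fixed random shifts. Folding may change the distribution of the database drastically, but it nearly preserves the largest effect that one row has on the output.

*c) A characterization of feasibility:* Suppose that $|\mathcal U|\le\mathrm{poly}(m)$. Then polynomially many queries suffice if and only if $K_{1/2}$ is polynomial (Theorem 4). In particular, a polynomial-query estimator for deterministic one-bit mechanisms, at any one accuracy below $1/2$, implies one for all mechanisms with polynomially many outputs at every constant accuracy.

Theorems 1 and 2 use different smoothing levels. In general we only prove that the two spreads are polynomially related, allowing factors of $m|\mathcal U|$ (Proposition 1). They agree up to constants for uniform rows, biased bits, relative DP, and i.i.d. rows with an unknown law bounded away from zero. Section VI-C gives the resulting tight bounds.

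## II. Related Work

*Privacy estimators.* Gilbert and McMillan [4] proved lower bounds for testing several variants of DP. Gorla et al. [6] showed that local DP cannot be estimated without assumptions on the output distributions. The closest quantitative result is that of Liu and Oh [5]: for one fixed pair of databases, constant accuracy costs $\Theta(k/\log k)$ samples. Using their estimator inside that of [1] leaves the factor $|\Delta|m|\mathcal U|^2$ in place. We know of no earlier lower bound for DDP that applies to every class.

*Distribution functionals.* The rate $k/\log k$ and the methods behind it, polynomial approximation and moment matching, come from [7], [8], [9]. Acharya et al. [10] used bounded differences to obtain high confidence. Lemmas 2 and 6 are variants of these results, which we prove in the forms we need.

*Boolean functions.* For uniform bits, a deterministic one-bit mechanism and $\varepsilon=0$, the optimal $\delta$ is the largest absolute value of a degree-one Fourier coefficient. In this case a query bound independent of $m$ was already known [13]; see also [12]. Hashing coordinates into buckets is standard in junta testing [11], and folding resembles restriction to a random affine subspace [14]. Our estimator handles arbitrary classes of product distributions, with the optimal dependence on $k$ and a nearly linear dependence on the spread.

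Two known results limit such independence of $m$. Distinguishing a dictator ($\delta=1$) from a random function ($\delta=o(1)$) takes $\Omega(\log m)$ random examples [15], so the estimator must choose its queries. Estimating the maximum influence takes $\Omega(m)$ queries [16]. Influence corresponds to an adversary who knows all the other rows, so the absence of side information also matters.

*Covering measures.* At $\gamma=0$ the spread is the Shtarkov sum [17] of the overwritten distributions. Smoothed versions appear in one-shot information theory [18], and truncated rejection sampling is studied in [19]. Neither notion is new here.

| | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Lu et al. [1] | finite $\Delta$ | $\lvert\Delta\rvert m\lvert\mathcal U\rvert^2$ classification tasks | none for DDP |
| Liu and Oh [5] | one pair of databases | $O(k/\log k)$ | $\Omega(k/\log k)$ |
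| De et al. [13] | uniform bits, $k=2$, $\varepsilon=0$ | $O(1)$ | trivial |
| This work | any class of product distributions | $O(K_{\alpha/(20e^\varepsilon)}\,k/\log k)$ if $k\ge\log^2(Kt)$ | $\Omega(K_\gamma k/\log k)$ for $\gamma>2\alpha$ |

TABLE I: Query bounds for constant $\alpha$ and $\varepsilon$.

## III. Preliminaries

### A. Mechanisms and Divergences

Let $\mathcal U$ be finite with $|\mathcal U|\ge2$, and let $k\ge2$. A *mechanism* is a randomized map $\mathcal M:\mathcal U^m\to[k]$ that uses fresh coins on each run. We identify $\mathcal M(D)$ with its probability vector. For a measure $\mu$ on $\mathcal U^m$ we write $|\mu|$ for its mass and put $\mathcal M(\mu)=\sum_D\mu(D)\mathcal M(D)$.

For distributions $P,P'$ on $[k]$ and $\varepsilon\ge0$, let
$$H_\varepsilon(P\|P')=\max_{S\subseteq[k]}\big(P(S)-e^\varepsilon P'(S)\big)=\sum_o\big(P(o)-e^\varepsilon P'(o)\big)_+.$$
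This quantity is jointly convex and is at most the total variation distance $\mathrm{TV}(P,P')$. If each argument moves by at most $a$ in total variation, it changes by at most $2e^\varepsilon a$.

### B. Distributional Differential Privacy

Throughout, $\Delta$ is a nonempty set of product distributions $\pi=\pi_1\times\dots\times\pi_m$ on $\mathcal U^m$. Let $\pi^{i\leftarrow x}$ be the law of a sample from $\pi$ whose $i$th row is overwritten by $x$. When $\pi_i(x)>0$ this is $\pi$ conditioned on $D_i=x$. Overwriting is also how the estimator of [1] draws its samples. Put
$$\mathcal F=\{\pi^{i\leftarrow x}:\pi\in\Delta,\ i\in[m],\ x\in\mathcal U\}.$$

**Definition 1 (Optimal $\delta$ [1], [3]).**
$$\delta_\Delta(\mathcal M)=\sup_{\pi\in\Delta}\ \max_{i,x,x'}\ H_\varepsilon\big(\mathcal M(\pi^{i\leftarrow x})\,\big\|\,\mathcal M(\pi^{i\leftarrow x'})\big).$$

**Definition 2 (Estimator).** *An $\alpha$-estimator knows $\Delta$, $k$ and $\varepsilon$. A query runs $\mathcal M$ once on a database of the estimator's choice. For every $\mathcal M$, the output must be within $\alpha$ of $\delta_\Delta(\mathcal M)$ with probability at least $2/3$. We write $Q_\alpha(\Delta,k)$ for the least worst-case number of queries of an $\alpha$-estimator.*

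## IV. Spread: Motivation and Definition

An estimator must visit every set of databases to which some member of $\mathcal F$ gives substantial mass, since a violation could be hidden there. The following definition measures the cost of doing so.

**Definition 3 (Spread).** *A nonnegative measure $w$ on $\mathcal U^m$ is a $\gamma$-cover if*
$$\sum_D\big(\mu(D)-w(D)\big)_+\le\gamma\quad\text{for all }\mu\in\mathcal F.$$
*The spread $K_\gamma=K_\gamma(\Delta)$ is the least mass of a $\gamma$-cover.*

A cover satisfies $w(S)\ge\mu(S)-\gamma$ for all $S$. Hence, for disjoint sets $S_1,\dots,S_L$ and $\mu_1,\dots,\mu_L\in\mathcal F$,
$$K_\gamma\ge\sum_{j=1}^L\big(\mu_j(S_j)-\gamma\big).\tag{1}$$
The sets $\{D_1=x\}$ give $K_\gamma\ge(1-\gamma)|\mathcal U|$.

### A. A Lower Bound for Every Class

Replacing $\Delta$ by its closure changes neither $K_\gamma$ nor $\delta_\Delta$. In this subsection and in Appendix A we therefore assume that $\mathcal F$ is compact. Inequality (1) then has a converse.

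**Lemma 1 (Packing).** *Let $0<\gamma<1$ and $L=\lceil K_\gamma\rceil$. There are $\mu_1,\dots,\mu_L\in\mathcal F$ and disjoint sets $S_j\subseteq\mathrm{Supp}(\mu_j)$ with $\mu_j(S_j)>\gamma$.*

*Proof.* Choose $\mu_1,\dots,\mu_L$ to maximize $\sum_D\max_j\mu_j(D)$. Fix $j$ and let $w_j=\max_{l\ne j}\mu_l$, with $w_j=0$ if $L=1$. The objective equals $|w_j|+\sum_D(\mu_j-w_j)_+$.

Since $|w_j|\le L-1<K_\gamma$, some $\mu\in\mathcal F$ has $\sum_D(\mu-w_j)_+>\gamma$. By maximality, so does $\mu_j$. The sets $S_j=\{D:\mu_j(D)>w_j(D)\}$ have the required properties. ∎

**Theorem 1 (Lower bound).** *Let $\varepsilon\ge0$ and $0<\alpha<1/2$.*

1. *Every $\alpha$-estimator makes at least $K_{2\alpha}/3$ queries, even if it need only be correct for deterministic mechanisms with two outputs.*
2. *For each $\gamma\in(2\alpha,1)$ there is $c=c(\alpha,\gamma,\varepsilon)>0$ such that $Q_\alpha(\Delta,k)\ge c\,K_\gamma\,k/\ln k$ for all $\Delta$ and all $k\ge2$.*

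*Proof of part 1.* Apply Lemma 1 with $\gamma=2\alpha$. Let $\mathcal M_0$ be identically zero, and let $\mathcal M_j$ be the indicator of $S_j$. If $\mu_j=\pi^{i\leftarrow x}$ and $x'\ne x$, then $\pi^{i\leftarrow x'}(S_j)=0$. Thus $\delta_\Delta(\mathcal M_j)>2\alpha$, while $\delta_\Delta(\mathcal M_0)=0$.

Runs on $\mathcal M_0$ and $\mathcal M_j$ coincide until a query falls in $S_j$. So on $\mathcal M_0$ the estimator queries each $S_j$ with probability at least $1/3$. The sets are disjoint, and the bound follows by summing over $j$. ∎

Part 2 places an independent hard testing problem on each $S_j$. Its proof is in Appendix A.

Adding uniform noise on $[0,1)$ to an output in $[k]$ preserves $\delta_\Delta$ and gives the output a density. By part 2, no finite number of queries works for all mechanisms with densities. The nearest-neighbor guarantee of [1] therefore needs a sample size beyond a mechanism-dependent threshold, and any uniform bound needs a restriction on the outputs.

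### B. Changing the Smoothing Level

Independence of the rows lets us improve a poor cover. The proof is in Appendix B.

**Proposition 1.** *Let $0<\gamma_0<1$, $\rho=(1+\gamma_0)/2$ and $\lambda=2K_{\gamma_0}/(1-\gamma_0)$. For every integer $r\ge0$,*
$$K_{\rho^r}\le(2\lambda m|\mathcal U|)^r.$$

## V. The DDP Estimator

We begin with a single pair of distributions. We then show how to fold the rows, and how one query distribution can serve the whole class. Section V-D combines these steps.

### A. Estimating δ for a Pair of Distributions

Put
$$n(k,\ell)=\frac{k+\ell}{\ln(2+k/\ell)},$$
so that $\ell\le n(k,\ell)\le2(k+\ell)$. The following lemma is proved in Appendix C.

**Lemma 2.** *For every $\alpha\in(0,1)$ and $\varepsilon\ge0$ there is $C\ge4$ with the following property. For all $k\ge2$ and $\ell\ge1$, given $n\ge C\,n(k,\ell)$ independent samples from each of $P$ and $P'$, one can estimate $H_\varepsilon(P\|P')$ within $\alpha$ with failure probability at most $e^{-\ell}$.*

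### B. Folding the Rows

Let $\mathbb T=\mathbb R/\mathbb Z$, identified with $[0,1)$ and given the uniform measure. A *fold with $B$ buckets* consists of a uniformly random map $h:[m]\to[B]$ and an independent uniform $Y\in\mathbb T^m$. It maps $z\in\mathbb T^B$ to the point $\omega(z)\in\mathbb T^m$ given by
$$\omega(z)_i=z_{h(i)}+Y_i.$$

**Lemma 3 (Folding).** *Let $F:\mathbb T^m\to\mathbb R^k$ be measurable, with Euclidean norm at most $1$ everywhere. Let $E\subseteq[m]$ and $\eta,\beta\in(0,1)$. Suppose that $B\ge C_0\big(|E|+\beta^{-1}\eta^{-4}\big)^2/\beta$, where $C_0$ is a sufficiently large absolute constant.*

*Then there is a set $W\supseteq E$ such that the following holds with probability at least $1-\beta$ over the fold. The map $h$ is injective on $W$, and for every bucket $b$ the function*
$$G_b(y)=\mathbb E_z\big[F(\omega(z))\mid z_b=y\big]$$
*is within $\eta$, in $L^2(\mathbb T;\mathbb R^k)$, of*

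- *the function $y\mapsto\mathbb E[F(\omega)\mid\omega_i=y+Y_i]$, if $b=h(i)$ for some $i\in W$;*
- *the constant $\mathbb EF$, if $b\notin h(W)$.*

*In these two expressions $\omega$ is uniform on $\mathbb T^m$.*

*Proof.* Write $F(\omega)=\mathbb EF+\sum_iF_i(\omega_i)+F_{\ge2}(\omega)$, where $F_i(y)=\mathbb E[F\mid\omega_i=y]-\mathbb EF$. The Fourier series of $F_{\ge2}$ is supported on the frequencies $\xi\in\mathbb Z^m$ with at least two nonzero entries. The numbers $v_i=\|F_i\|^2$ sum to at most $1$.

Let $\tau=\beta\eta^4/200$ and $W=E\cup\{i:v_i\ge\tau\}$, so that $|W|\le|E|+1/\tau$. We have
$$G_b(y)=\mathbb EF+\sum_{i\in W,\ h(i)=b}F_i(y+Y_i)+V_b(y)+R_b(y).$$
Here $V_b(y)=\sum_{i\notin W,\,h(i)=b}F_i(y+Y_i)$, and $R_b$ is the contribution of $F_{\ge2}$. It suffices to show that $h$ is injective on $W$ and that every $V_b$ and $R_b$ has norm at most $\eta/2$.

*The terms $V_b$.* Given $h$, the summands of $V_b$ are independent mean-zero elements of a Hilbert space, and their squared norms equal $v_i$. Expanding the fourth power gives
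$$\mathbb E_Y\|V_b\|^4\le3\Big(\sum_{i\notin W,\ h(i)=b}v_i\Big)^2.$$
Summing over $b$ and averaging over $h$ gives $\mathbb E\sum_b\|V_b\|^4\le3(\tau+1/B)$.

*The terms $R_b$.* Let $s_b(\xi)=\sum_{h(i)=b}\xi_i$ and $e(y)=\exp(2\pi\sqrt{-1}\,y)$. As a square-integrable function of $(Y,y)$,
$$R_b(y)=\sum_{\xi:\ s_{b'}(\xi)=0\text{ for all }b'\ne b}\widehat{F_{\ge2}}(\xi)\,e\big(\xi\cdot Y+s_b(\xi)y\big).$$
The terms with $s_b(\xi)=0$ add up to a vector $R^\circ$ that depends on neither $b$ nor $y$. The remainder has mean zero in $y$. Hence
$$\max_b\|R_b\|^2\le\|R^\circ\|^2+\sum_b\|R_b-R^\circ\|^2.$$
By Parseval, the expectation of the right side over $Y$ is the sum of $\|\widehat{F_{\ge2}}(\xi)\|^2$ over those $\xi$ with at most one nonzero bucket sum.

Fix $\xi$ and $i\neq j$ with $\xi_i,\xi_j\ne0$. Reveal $h$ outside $\{i,j\}$, and let $Z$ be the set of buckets whose partial sum is nonzero. If $|Z|\ge4$, at least two sums remain nonzero. If $|Z|\le3$, then with probability at least $1-7/B$ the rows $i,j$ land in distinct buckets outside $Z$, and again two sums are nonzero. Therefore $\mathbb E\max_b\|R_b\|^2\le7/B$.

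By Markov's inequality and a union bound, the total failure probability is at most
$$\frac{|W|^2}{B}+\frac{48(\tau+1/B)}{\eta^4}+\frac{28}{B\eta^2}\le\beta.\qquad∎$$

### C. One Query Distribution for the Whole Class

Fix $0<\gamma\le1/20$ and a $\gamma$-cover $w$ of mass $K=K_\gamma$. Note that $K\ge|\mathcal U|/2\ge1$. Let $\nu=w/K$.

The distribution $\nu$ need not be a product. We show that it nevertheless behaves like any given $\pi\in\Delta$ on all but a few rows. Let $\nu(\cdot\mid D_{<i})$ be the law of row $i$ given the earlier rows, and put
$$\kappa_i(D)=\mathrm{TV}\big(\nu(\cdot\mid D_{<i}),\pi_i\big).$$

**Lemma 4 (Few exceptional rows).** *For each $\pi\in\Delta$ there is $E_\pi\subseteq[m]$ with $|E_\pi|=O(K^5/\gamma^2)$ such that either $E_\pi=[m]$ or the following holds. For some $q=q_\pi\in[\frac1{10K},\frac12]$, the measure $\sigma=\min(\pi,qw)$ has mass at least $1-2\gamma$, and every $i\notin E_\pi$ satisfies:*

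(a) *$\pi_i(x)\ge q$ for all $x$;*

(b) *$\sigma(D_i=x)\ge(1-3\gamma)\pi_i(x)$ for all $x$;*

(c) *$\sum_D\sigma(D)\kappa_i(D)\le\gamma q^2/8$.*

*Proof.* Let $x_i$ be a least likely value of row $i$, and let $q_i=\pi_i(x_i)\le1/2$.

First, at most $4K$ rows have $q_i\le1/(10K)$. Otherwise take a set $\mathcal I$ of $\lfloor4K\rfloor+1\le5K$ such rows. The sets
$$S_i=\{D:D_i=x_i,\ D_j\ne x_j\text{ for all }j\in \mathcal I\setminus\{i\}\},\qquad i\in \mathcal I,\tag{2}$$
are disjoint, and $\pi^{i\leftarrow x_i}(S_i)\ge1/2$. By (1), $K\ge|\mathcal I|/4>K$, a contradiction.

Next, let $g:\mathcal U^m\to[0,1]$. Call row $i$ *$g$-deviant* if some $x$ with $\pi_i(x)\ge1/(10K)$ has $|\mathbb E_\pi[g\mid D_i=x]-\mathbb E_\pi g|>\gamma$. Independence gives $\sum_i\mathrm{Var}\big(\mathbb E_\pi[g\mid D_i]\big)\le\mathrm{Var}(g)\le1$. So at most $10K/\gamma^2$ rows are $g$-deviant.

Let $R=\lfloor4K+10K/\gamma^2\rfloor+1$. If $m<R$, take $E_\pi=[m]$. Otherwise let $q$ be the $R$th smallest of the $q_i$, so that $q>1/(10K)$. Let $g=\min(1,qw/\pi)$, with $g=1$ where $\pi=0$. Then $\sigma=g\pi$.

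Among the $R$ rows with smallest $q_i$, some row $i$ has $1/(10K)<q_i\le q$ and is not $g$-deviant. For this row,
$$\mathbb E_\pi[g\mid D_i=x_i]\ge\mathbb E_\pi\big[\min(1,q_iw/\pi)\mid D_i=x_i\big]=\sum_D\min\big(\pi^{i\leftarrow x_i}(D),w(D)\big)\ge1-\gamma.$$
Thus $|\sigma|=\mathbb E_\pi g\ge1-2\gamma$. Put into $E_\pi$ the $g$-deviant rows and the fewer than $R$ rows with $q_i<q$. All other rows satisfy (a) and (b).

Finally, $\bar\sigma=\sigma/|\sigma|$ satisfies $\bar\sigma\le2\pi$ and $\bar\sigma\le2qw\le K\nu$. Compare both $\nu(\cdot\mid D_{<i})$ and $\pi_i$ with $\bar\sigma(\cdot\mid D_{<i})$. Pinsker's inequality and the chain rule give
$$\sum_i\mathbb E_{\bar\sigma}\,\kappa_i^2\le\mathrm{KL}(\bar\sigma\|\nu)+\mathrm{KL}(\bar\sigma\|\pi)\le\ln(2K).$$
A row that violates (c) contributes at least $\gamma^2q^4/64$ to this sum. There are $O(K^4\ln(2K)/\gamma^2)$ such rows, and we add them to $E_\pi$. ∎

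To apply folding, we generate $\nu$ from independent uniform variables by the Rosenblatt transformation [20]. Order $\mathcal U$. Given $\omega\in\mathbb T^m$, construct $D=\Phi(\omega)$ row by row: cut $[0,1)$ into consecutive intervals of lengths $\nu(x\mid D_{<i})$, and let $D_i$ label the interval containing $\omega_i$. Call this interval $J_i(D)$. Then $\Phi^{-1}(D)=\prod_iJ_i(D)$, and $\Phi(\omega)\sim\nu$ for uniform $\omega$.

For $\pi$ with $E_\pi\ne[m]$, define
$$a_\pi(D)=\min\Big(1,\frac{\pi(D)}{q\,w(D)}\Big),\qquad F_\pi(\omega)=a_\pi(\Phi(\omega))\,\mathcal M(\Phi(\omega)).$$
Let $I_{i,x}$, for $x\in\mathcal U$, be the consecutive intervals of lengths $\pi_i(x)$. For an arc $A\subseteq\mathbb T$ of length $|A|$, put
$$P_{i,A}=\sum_x\frac{|I_{i,x}\cap A|}{|A|}\,\mathcal M(\pi^{i\leftarrow x}).$$

**Lemma 5.** *We have $\|qK\,\mathbb EF_\pi-\mathcal M(\pi)\|_1\le2\gamma$. Moreover, if $i\notin E_\pi$ and $|A|\ge q/3$, then*
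$$\big\|qK\,\mathbb E[F_\pi\mid\omega_i\in A]-P_{i,A}\big\|_1\le4\gamma.$$

*Proof.* Since $qK\nu a_\pi=\sigma$, we have $qK\,\mathbb EF_\pi=\mathcal M(\sigma)$. This gives the first claim. For the second, write $J=J_i(D)$ and $I=I_{i,D_i}$. The two vectors are
$$\frac1{|A|}\sum_D\sigma(D)\frac{|J\cap A|}{|J|}\mathcal M(D)\qquad\text{and}\qquad\frac1{|A|}\sum_D\pi(D)\frac{|I\cap A|}{|I|}\mathcal M(D).$$
Corresponding endpoints of $I$ and $J$ differ by at most $\kappa_i(D)$. By (a), the uniform distributions on $I$ and $J$ are therefore within $|I\triangle J|/|I|\le2\kappa_i(D)/q$ in total variation.

By (c), replacing $J$ with $I$ in the first vector costs at most $\frac3q\cdot\frac2q\cdot\frac{\gamma q^2}8\le\gamma$. By (b), then replacing $\sigma$ with $\pi$ costs at most $\sum_x3\gamma|I_{i,x}\cap A|/|A|=3\gamma$. ∎

### D. Estimating DDP

Figure 1 gives the estimator. A *filter* is a randomized rule that keeps or discards each query independently, without looking at its answer. A *test* is an ordered pair of filters. Exceptional rows get tests of their own, and all other rows are handled through the fold.

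---

**Input:** $\Delta,k,\varepsilon,\alpha$, and black-box access to $\mathcal M$.

**Output:** An estimate of $\delta_\Delta(\mathcal M)$.

1. Set $\gamma=\alpha/(20e^\varepsilon)$. Fix a $\gamma$-cover $w$ of mass $K=K_\gamma$, and a $\gamma$-net $\Delta_0\subseteq\Delta$ in total variation, of size $t$.
2. Set $\eta=\gamma/(2K\sqrt k)$ and $\beta=1/(10t)$. Draw one fold, with the least $B$ that Lemma 3 allows for sets of size $1+\max_{\pi\in\Delta_0}|E_\pi|$.
3. For each $\pi\in\Delta_0$, form the following tests.
   - *Direct tests.* Filter $(\pi,i,x)$ keeps a query $D$ with probability $\min(1,\pi^{i\leftarrow x}(D)/w(D))$. Pair $(\pi,i,x)$ with $(\pi,i,x')$ for all $i\in E_\pi$ and $x,x'\in\mathcal U$.
   - *Folded tests,* if $E_\pi\ne[m]$. Cut $\mathbb T$ into $\lceil2/q_\pi\rceil$ equal arcs, called cells. Filter $(\pi,b,A)$ keeps a query $D=\Phi(\omega(z))$ with probability $a_\pi(D)\,\mathbf 1[z_b\in A]$. Pair $(\pi,b,A)$ with $(\pi,b,A')$ for all $b\notin h(E_\pi)$ and all cells $A,A'$.
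4. Let $T$ be a bound on the number of tests, fixed in advance as in the proof below. Let $n$ be the sample size in Lemma 2 for accuracy $\alpha/4$ and failure probability $1/(20T)$.
5. Make four independent batches of $\lceil8Kn\rceil$ queries. In two *direct* batches, draw each query from $\nu$. In two *folded* batches, query $\Phi(\omega(z))$ for a fresh uniform $z\in\mathbb T^B$ each time.
6. For each test, apply its two filters to the two batches of its type, one filter to each. Run Lemma 2 on the first $n$ answers kept by each filter. If a filter keeps fewer than $n$, output $0$ and stop.
7. Output the largest estimate.

Fig. 1: A non-adaptive DDP estimator.

---

**Theorem 2 (Upper bound).** *Let $\alpha\in(0,1)$, $\varepsilon\ge0$ and $\gamma=\alpha/(20e^\varepsilon)$. Suppose that $\Delta$ contains a $\gamma$-net of size $t$ in total variation, and let $\ell=\ln(K_\gamma kt)$. The algorithm of Figure 1 is a non-adaptive $\alpha$-estimator. It makes at most*
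$$C\,K_\gamma\,\frac{k+\ell}{\ln(2+k/\ell)}$$
*queries, where $C$ depends only on $\alpha$ and $\varepsilon$. This is $O(K_\gamma k/\ln k)$ whenever $\ln(K_\gamma t)=O(\sqrt k)$.*

*Proof.* Cells have length between $q_\pi/3$ and $q_\pi/2$, so there are at most $30K$ of them. Also $|\mathcal U|\le2K$. We may therefore take
$$T=t\Big(4K^2\max_{\pi\in\Delta_0}|E_\pi|+900K^2B\Big)\le(Kkt/\gamma)^{O(1)}.$$
Thus $\ln(20T)=O(\ell)$, which gives the query bound.

For each $\pi\in\Delta_0$, let $i_\pi$ be a row attaining $\delta_{\{\pi\}}(\mathcal M)$. When $E_\pi\ne[m]$, apply Lemma 3 to $F_\pi$ and the set $E_\pi\cup\{i_\pi\}$, and call the resulting set $W_\pi$. With probability at least $9/10$ its conclusion holds for all these $\pi$. Fix such a fold.

The queries in each batch are now i.i.d. The answers kept by a filter are therefore i.i.d. from some distribution, which we call the *law* of the filter. We also assign each filter an *ideal law*:

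- for $(\pi,i,x)$, it is $\mathcal M(\pi^{i\leftarrow x})$;
- for $(\pi,b,A)$ with $b=h(i)$ and $i\in W_\pi$, it is $P_{i,A+Y_i}$;
- for $(\pi,b,A)$ with $b\notin h(W_\pi)$, it is $\mathcal M(\pi)$.

In the second case $i\notin E_\pi$, because $b\notin h(E_\pi)$.

**Claim 1.** *Each filter keeps a query with probability at least $1/(4K)$, and its law is within $5\gamma$ of its ideal law in total variation.*

*Proof of Claim 1.* For a direct filter with $\mu=\pi^{i\leftarrow x}$, the probability of drawing and keeping $D$ is $\min(\mu(D),w(D))/K$. Both assertions follow from the definition of a cover.

For a folded filter, let $q=q_\pi$ and $v=qK\,\mathbb E_z[F_\pi(\omega(z))\mid z_b\in A]$. The filter keeps a query with probability $|A|\,\|v\|_1/(qK)$, and its law is $v/\|v\|_1$.

By Lemma 3 and Cauchy–Schwarz, $v$ is within
$$qK\sqrt k\,\eta/\sqrt{|A|}\le2K\sqrt k\,\eta=\gamma$$
in $\ell_1$ of $qK\,\mathbb E[F_\pi\mid\omega_i\in A+Y_i]$ or of $qK\,\mathbb EF_\pi$, according to the case. By Lemma 5, $v$ is within $5\gamma$ in $\ell_1$ of the ideal law. So $\|v\|_1\ge3/4$, and the keeping probability is at least $1/(4K)$. Normalizing $v$ at most doubles its $\ell_1$ error. □

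**Claim 2.** *The maximum over all tests of $H_\varepsilon$ between the two ideal laws equals $\delta_{\Delta_0}(\mathcal M)$.*

*Proof of Claim 2.* In each test, the two ideal laws are either equal or are mixtures of the distributions $\mathcal M(\pi^{i\leftarrow x})$ for one $\pi$ and one row $i$. By joint convexity, their divergence is at most $\delta_{\Delta_0}(\mathcal M)$.

Conversely, let $\pi$, $i=i_\pi$, $x$ and $x'$ attain $\delta_{\Delta_0}(\mathcal M)$. If $i\in E_\pi$, a direct test attains it. Otherwise $b=h(i)\notin h(E_\pi)$, since $h$ is injective on $W_\pi$. The arcs $I_{i,x}-Y_i$ and $I_{i,x'}-Y_i$ have length at least $q_\pi$, so they contain cells $A$ and $A'$. The corresponding folded test has ideal laws $\mathcal M(\pi^{i\leftarrow x})$ and $\mathcal M(\pi^{i\leftarrow x'})$. □

By Claim 1, each filter keeps at least $2n$ answers in expectation. By a Chernoff bound, some filter keeps fewer than $n$ with probability at most $2Te^{-n/4}\le1/10$. Some call to Lemma 2 fails with probability at most $1/20$. Including the choice of the fold, the total failure probability is at most $1/4$.

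Outside these events, the output is within $\alpha/4+10e^\varepsilon\gamma$ of $\delta_{\Delta_0}(\mathcal M)$. Overwriting a row does not increase total variation, so $|\delta_{\Delta_0}(\mathcal M)-\delta_\Delta(\mathcal M)|\le2e^\varepsilon\gamma$. The total error is at most $\alpha/4+12e^\varepsilon\gamma<\alpha$. ∎

## VI. Optimality and Applications

### A. The Logarithmic Term Is Necessary

We use the communication method of Blais, Brody and Matulef [21] and the following theorem [22]. Deciding with error at most $1/3$ whether two subsets of $[N]$ intersect requires $\Omega(N)$ bits of communication, even with shared randomness.

**Theorem 3.** *For all integers $s\ge0$ and $r\ge\max(s,1)$ there is a class $\Delta$ over $\mathcal U=\{0,1\}$ with $|\Delta|\le2^{s+2r}$ and $(1-\gamma)2^s\le K_\gamma\le2^{s+3}$ for all $\gamma\in(0,1)$, and with the following property. For every $\varepsilon\ge0$ and $\alpha<1/2$, every $\alpha$-estimator makes $\Omega(2^sr)$ queries, even for deterministic one-bit mechanisms. In particular,*
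$$Q_\alpha(\Delta,2)=\Omega\big(K_\gamma\ln(2K_\gamma|\Delta|)\big).$$

*Proof.* A database consists of an address $a\in\{0,1\}^s$, bits $y_A$ and $y'_A$ for all $A\subseteq[r]$, and one further bit $c$. For each address $a$ and each pair $A,A'$ with $A\cap A'\ne\emptyset$, the class contains one distribution. It fixes the address to $a$, fixes $y_A=y'_{A'}=0$, and leaves all other rows uniform.

Every member of $\mathcal F$ is uniform on a subcube of codimension at most $s+3$. So $2^{s+3}$ times the uniform distribution is a cover. The lower bound on $K_\gamma$ follows from (1), with one set for each address.

Suppose that Alice holds sets $(X_a)_a$ and Bob holds sets $(X'_a)_a$, all contained in $[r]$. Consider
$$\mathcal M(a,y,y',c)=y_{X_a}\oplus y'_{X'_a}\oplus c.$$
The players can answer any query by exchanging two bits.

If $X_a\cap X'_a\ne\emptyset$ for some $a$, then under the corresponding distribution the output equals $c$. Hence $\delta_\Delta(\mathcal M)=1$.

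Otherwise the output is uniform under every member of $\mathcal F$. Indeed, if the overwritten row is not $c$, then $c$ masks the output. If it is $c$, then at least one of $y_{X_a}$ and $y'_{X'_a}$ is uniform. Hence $\delta_\Delta(\mathcal M)=0$.

An estimator with $Q$ queries thus solves disjointness on $2^sr$ elements with $2Q$ bits. ∎

### B. Which Classes Can Be Estimated?

**Theorem 4 (Characterization).** *For each $m$, let $\Delta_m$ be a class of product distributions on $\mathcal U_m^m$, where $|\mathcal U_m|\le\mathrm{poly}(m)$. The following are equivalent.*

1. *For some constants $\alpha\in(0,1/2)$ and $\varepsilon\ge0$, there are $\alpha$-estimators for deterministic one-bit mechanisms that make $\mathrm{poly}(m)$ queries.*
2. *$K_{1/2}(\Delta_m)\le\mathrm{poly}(m)$.*
3. *For all constants $\alpha\in(0,1)$ and $\varepsilon\ge0$, there are non-adaptive $\alpha$-estimators for all $k$-output mechanisms that make $k\cdot\mathrm{poly}(m)$ queries, for every $k$. The polynomial may depend on $\alpha$ and $\varepsilon$.*

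*Proof.* By Proposition 1, if $K_\gamma(\Delta_m)$ is polynomial for one constant $\gamma\in(0,1)$, then it is polynomial for all of them. So statement 1 implies statement 2, by Theorem 1.

Assume statement 2. Group the members of $\Delta_m$ by rounding every $\pi_i(x)$ down to a multiple of $\gamma/(m|\mathcal U_m|)$, and keep one member of each group. This gives a $\gamma$-net with $\ln t\le\mathrm{poly}(m)$. Theorem 2 now yields statement 3. Statement 3 trivially implies statement 1. ∎

### C. Concrete Classes

For a set $\mathcal T$ of databases, let $N(\mathcal T)$ be the number of databases within Hamming distance one of $\mathcal T$. Taking $\Delta$ to be the point masses on $\mathcal T$ gives a row-replacement form of the relative DP of [1]. The next proposition is proved in Appendix D.

**Proposition 2.** *Fix $\gamma\in(0,1/4]$. Each class in Table II has $K_\gamma=\Theta(K^*)$ and contains a $\gamma$-net of size $O(K^*)$.*

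| Class $\Delta$ | $K^*$ |
|---|---|
| The uniform distribution on $\mathcal U^m$ | $\lvert\mathcal U\rvert$ |
| I.i.d. bits with known bias $0<p\le1/2$ | $\min(m,1/p)$ |
| All i.i.d. laws whose probabilities are at least $1/(2u)$, for constant $u=\lvert\mathcal U\rvert$ | $m^{(u-1)/2}$ |
| Point masses on $\mathcal T$ (relative DP) | $N(\mathcal T)$ |

TABLE II: The spread of four classes.

*Moreover, let $\Delta_\zeta$ consist of all product distributions on $\{0,1\}^m$ with biases in $[\frac12-\zeta,\frac12+\zeta]$, where $0\le\zeta\le\frac12$. For every $\gamma\in(0,1)$,*
$$(1-\gamma)e^{\zeta^2(m-1)/2}-1\le K_\gamma(\Delta_\zeta)\le e^{4\zeta^2m}/(2\gamma).$$

Combining this with Theorem 1 (at $\gamma=1/4$) and Theorems 2 and 4 gives the following.

**Corollary 1.** *Fix $\alpha\in(0,1/8)$ and $\varepsilon\ge0$.*

1. *For each class in Table II and all $k\ge\max(2,\ln^2K^*)$,*
$$Q_\alpha(\Delta,k)=\Theta(K^*\,k/\ln k).$$
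*For smaller $k$ the lower bound still holds, and it is tight within a factor $O(\ln(2K^*))$.*
2. *For $k\le\mathrm{poly}(m)$, we have $Q_\alpha(\Delta_\zeta,k)\le\mathrm{poly}(m)$ if and only if $\zeta=O(\sqrt{\ln m/m})$.*

Thus relative DP does cost a full estimation problem for each neighboring database, as suggested in [1]. DDP under the uniform distribution has no cost per row. Between these cases lies i.i.d. binary data with an unknown bias in $[1/4,3/4]$, which costs a factor $\sqrt m$. If each row may have its own bias anywhere between $0.49$ and $0.51$, the cost is exponential in $m$.

## Appendix A: Proof of the Lower Bound

We need a testing problem with a very wide gap. The construction follows the moment-matching method of [7], [8].

**Lemma 6.** *For every $\xi\in(0,1)$ there are $c_1>0$ and $k_0$ such that, for $k\ge k_0$, there are priors $\Pi_0,\Pi_1$ on distributions over $[k]$ with these properties.*

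- *Every $P$ drawn from $\Pi_0$ is within $\xi$ of uniform in total variation.*
- *Every $P$ drawn from $\Pi_1$ is supported on at most $\xi k$ points.*
- *The laws of $n=\lfloor c_1k/\ln k\rfloor$ samples from $P$ under the two priors are within $1/10$ in total variation.*

*Proof.* Let $R=2/\xi$, $d=\lceil2\log_2k\rceil$ and $\Lambda=R+CRd^2$. Let $y_0,\dots,y_d$ be the extreme points of the Chebyshev polynomial $T_d$, rescaled to $[R,\Lambda]$. Let $\lambda_j$ be the Lagrange weights for which $p(1)=\sum_j\lambda_jp(y_j)$ whenever $\deg p\le d$.

The weights sum to $1$. Their signs alternate, because $1<R$. Taking $p$ to be the rescaled Chebyshev polynomial gives
$$\sum_j|\lambda_j|=T_d\Big(1+\frac{2(R-1)}{\Lambda-R}\Big)\le\cosh(2/\sqrt C).$$
Choose $C=C(\xi)$ so that $\theta=\sum_j(-\lambda_j)_+\le\xi/4$.

Let $W_0$ put mass $1/(1+\theta)$ on $1$ and mass $(-\lambda_j)_+/(1+\theta)$ on $y_j$. Let $W_1$ put mass $(\lambda_j)_+/(1+\theta)$ on $y_j$. These are probability distributions with equal moments up to order $d$.

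Define $V_b$ by $\Pr[V_b=v]=W_b(v)/v$ for $v\ge1$, with the remaining mass at $0$. Then $V_0,V_1\in[0,\Lambda]$ have mean $1$ and equal moments up to order $d$. Also
$$\Pr[V_0=1]\ge1-\xi/4,\qquad\Pr[V_1\ne0]\le\xi/2.$$

Draw $k$ independent copies $v_1,\dots,v_k$ of $V_b$. Their variance is at most $\Lambda=O(\ln^2k)$. By Chebyshev's inequality, the following event has probability $1-o(1)$:

- $k/2\le\sum_ov_o\le(1+\xi/2)k$;
- if $b=0$, at least $(1-\xi/2)k$ entries equal $1$;
- if $b=1$, at most $\xi k$ entries are nonzero.

Let $\Pi_b$ be the law of $P=v/\sum_ov_o$ given this event. For $b=0$ we have $\sum_o\min(P(o),1/k)\ge\frac{1-\xi/2}{1+\xi/2}\ge1-\xi$. This proves the first two properties.

Let $s=4n/k$. Before conditioning, draw independent counts $N_o\sim\mathrm{Poi}(sv_o)$. In the power series of $e^{-y}y^a/a!$, the absolute values of the coefficients of $y^j$, summed over $a$, total $2^j/j!$. By moment matching, the two laws of $N_o$ are therefore within
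$$\sum_{j>d}\frac{(2s\Lambda)^j}{j!}\le2^{-d}\le k^{-2},$$
provided that $4es\Lambda\le d$. This holds when $c_1=c_1(\xi)$ is small. The two laws of the whole count vector are then within $1/k$.

Conditioning on the event above changes each law by $o(1)$. Given the event, the total count is at least $n$ with probability $1-o(1)$. Listing the counted symbols in random order and keeping the first $n$ then produces $n$ independent samples from $P$. The third property follows for large $k$. ∎

*Proof of Theorem 1, part 2.* Choose $\xi>0$ with
$$2\xi+\alpha<\gamma-2e^\varepsilon\xi-\alpha.$$
For $k<k_0$, the claim follows from part 1, since $K_\gamma\le K_{2\alpha}$. For $k\ge k_0$, take $n,\Pi_0,\Pi_1$ from Lemma 6 and $L,\mu_j,S_j$ from Lemma 1. Suppose that an $\alpha$-estimator makes at most $Ln/10$ queries.

Draw $P_1,\dots,P_L$ independently from $\Pi_0$. Let $\mathcal M(D)=P_j$ for $D\in S_j$, and let $\mathcal M(D)$ be uniform for all other $D$. Every $\mathcal M(\mu)$ is within $\xi$ of uniform, so $\delta_\Delta(\mathcal M)\le2\xi$.

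For some fixed $j$, the expected number of queries in $S_j$ is at most $n/10$. Let $Z$ be the event that at most $n$ queries fall in $S_j$ and the output is at most $2\xi+\alpha$. Then $\Pr[Z]\ge2/3-1/10$.

Now draw $P_j$ from $\Pi_1$ instead, leaving everything else unchanged. The event $Z$ is determined by the first $n$ samples from $P_j$ and by randomness independent of them. So now $\Pr[Z]\ge2/3-1/5>1/3$.

Write $\mu_j=\pi^{i\leftarrow x}$, take $x'\ne x$, and let $O$ be the support of $P_j$. The distribution $\mathcal M(\pi^{i\leftarrow x})$ gives $O$ mass greater than $\gamma$. Since $\pi^{i\leftarrow x'}(S_j)=0$, the distribution $\mathcal M(\pi^{i\leftarrow x'})$ is within $\xi$ of uniform and gives $O$ mass at most $2\xi$.

Hence $\delta_\Delta(\mathcal M)\ge\gamma-2e^\varepsilon\xi$, and the estimator errs whenever $Z$ occurs. This contradiction shows that $Q_\alpha(\Delta,k)>Ln/10$. ∎

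## Appendix B: Proof of Proposition 1

We show that, for every $\gamma\in(0,1]$,
$$K_{\rho\gamma}\le\lambda\big(1+m|\mathcal U|K_\gamma\big).\tag{3}$$
The proposition follows by induction, starting from $K_1=0$.

Let $\nu$ be a probability distribution for which $K_{\gamma_0}\nu$ is a $\gamma_0$-cover. Let $w'$ be a $\gamma$-cover of mass $K_\gamma$. We use the same symbol for a measure and its marginals, and the marginal on no rows is the total mass. Define
$$w''(D)=\lambda\nu(D)+\lambda\sum_{j=1}^m\nu(D_{<j})\,w'(D_{>j}).$$
Its mass is the right side of (3).

Fix $\mu\in\mathcal F$. Let $\tau(D)$ be the first $j$ with $\mu(D_{\le j})>\lambda\nu(D_{\le j})$, or $\infty$ if there is none. The event $\{\tau<\infty\}$ is a disjoint union of prefix events, on each of which $\mu>\lambda\nu$. So $\nu(\tau<\infty)\le1/\lambda$, and the cover property gives
$$\mu(\tau<\infty)\le K_{\gamma_0}/\lambda+\gamma_0=\rho.$$

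If $\tau(D)=\infty$, then $\mu(D)\le w''(D)$. If $\tau(D)=j$, then $\mu(D_{\le j})\le\mu(D_{<j})\le\lambda\nu(D_{<j})$; for $j=1$ this uses $\lambda\ge1$. Since $\mu$ is a product distribution,
$$\big(\mu(D)-w''(D)\big)_+\le\mu(D_{\le j})\big(\mu(D_{>j})-w'(D_{>j})\big)_+.$$
Taking marginals does not increase the uncovered mass, so the last factor sums to at most $\gamma$ over $D_{>j}$. Summing over the stopping prefixes gives at most $\rho\gamma$. Thus $w''$ is a $\rho\gamma$-cover. ∎

## Appendix C: Proof of the Estimator for a Pair

*Proof of Lemma 2.* Let $c=e^\varepsilon$, $a=\alpha/8$, $\theta=(a/c)^2$ and $f(u,v)=(u-cv)_+$. All constants below depend only on $\alpha$ and $\varepsilon$. Let $X\sim\mathrm{Poi}(u)$ and $X'\sim\mathrm{Poi}(v)$ be independent, and write $s=u+v$.

For each integer $L\ge2$ we construct $\psi:\mathbb N^2\to\mathbb R$ with two properties. Changing one argument by one changes $\psi$ by at most $C_3^L$, and
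$$|\mathbb E\psi(X,X')-f(u,v)|\le2as+C_4/L\quad\text{for all }u,v\ge0.\tag{4}$$
We take $\psi=\psi_1+\psi_2$, where $\psi_1$ estimates $(1-e^{-\theta s})f$ and $\psi_2$ estimates $e^{-\theta s}f$.

*The function $\psi_1$.* Let $g(N)=1-(1-\theta)^N$ and $\psi_1(X,X')=f(X,X')\,g(X+X')$. We have $\mathbb Eg=1-e^{-\theta s}$ and $\mathbb Eg^2\le\theta s$. Also $\mathbb E(f(X,X')-f(u,v))^2\le c^2s$. By Cauchy–Schwarz,
$$\big|\mathbb E\psi_1-(1-e^{-\theta s})f(u,v)\big|\le c\sqrt\theta\,s=as.$$
The increments of $\psi_1$ are at most $c+\sup_NN\theta(1-\theta)^N\le c+1$.

*A polynomial approximation.* Write $f(u,v)=s\,\phi(u/s)$, where $\phi(y)=(y-c(1-y))_+$ is $(1+c)$-Lipschitz. Fix a polynomial $\tilde\phi$, of some degree $d$, that is within $a$ of $\phi$ on $[0,1]$.

Let $U_{L-1}$ be the Chebyshev polynomial of the second kind. Define a polynomial $r$ by
$$1-y\,r(y)=U_{L-1}\big(\sqrt{1-y}\big)^2/L^2.$$
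For $y=\sin^2\vartheta$, the right side equals $\sin^2(L\vartheta)/(L^2y)$. So it lies between $0$ and $\min(1,1/(L^2y))$ for $y\in[0,1]$.

Let $p_0(u,v)=s\,\tilde\phi(u\,r(s))$. For $s\le1$ we have $u\,r(s)\in[0,1]$, and
$$|p_0-f|\le as+(1+c)\,s\,(1-s\,r(s))\le as+(1+c)/L^2.$$
The degree of $p_0$ is at most $(d+1)L$. The absolute values of the coefficients of $U_{L-1}$ sum to at most $3^L$. Hence those of $p_0$ sum to at most $C_1^L$, for some $C_1\ge1$.

Let $\Lambda=C_2L$, where $\theta C_2=d+1+\ln C_1+\ln(2/a)$. Put $p(u,v)=\Lambda\,p_0(u/\Lambda,v/\Lambda)$. For $s\le\Lambda$,
$$|p-f|\le as+(1+c)C_2/L.$$
For $y=s/\Lambda>1$,
$$e^{-\theta s}|p-f|\le2s\,C_1^L\,y^{(d+1)L}e^{-\theta C_2Ly}\le as.$$

*The function $\psi_2$.* Obtain $\psi_2$ from $p$ by replacing each monomial $u^iv^j$ with
$$(X)_i\,(X')_j\,(1-\theta)^{X+X'-i-j},$$
where $(X)_i$ is a falling factorial. This expression has mean $u^iv^je^{-\theta s}$. So $\mathbb E\psi_2=e^{-\theta s}p(u,v)$, and (4) follows.

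With $N=X+X'$ and $l=i+j$, the same expression is at most
$$(N)_l(1-\theta)^{N-l}\le l!/\theta^l\le\Lambda^l,$$
because a binomial probability is at most one and $l\le\theta\Lambda$. Thus $|\psi_2|\le\Lambda C_1^L$. The increments of $\psi$ are therefore at most $A=C_3^L$, for some $C_3\ge2$.

*The estimator.* Let $X_o$ and $X'_o$ count the occurrences of $o$ in the two samples. Output $\frac1n\sum_o\psi(X_o,X'_o)$.

If the two sample sizes were independent $\mathrm{Poi}(n)$ variables, (4) would bound the bias by $4a+C_4k/(nL)$. Adding or deleting one sample changes the output by at most $A/n$. So using exactly $n$ samples of each kind changes the mean by at most $2A/\sqrt n$. By McDiarmid's inequality, the output differs from its mean by more than $a$ with probability at most $2\exp(-a^2n/(4A^2))$.

Take $L=\max\big(2,\lfloor\ln(2+k/\ell)/(4\ln C_3)\rfloor\big)$, so that $A^2\le C_3^4\sqrt{2+k/\ell}$. For $n\ge C\,n(k,\ell)$, both $nL/k$ and $n/(A^2\ell)$ are at least a positive constant times $C$. For large $C$, the error is therefore at most $7a<\alpha$, except with probability at most $e^{-\ell}$. ∎

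## Appendix D: The Spread of Concrete Classes

*Proof of Proposition 2.* We treat the classes in turn. The first two are singletons, so they are their own nets.

*Uniform rows.* The measure $|\mathcal U|\,\pi$ dominates every member of $\mathcal F$. The lower bound is $K_\gamma\ge(1-\gamma)|\mathcal U|$.

*Known bias.* Both $\pi/p$ and $\sum_{\mu\in\mathcal F}\mu$ are covers, so $K_\gamma\le\min(1/p,2m)$. For the lower bound, use the sets (2) with $x_i=1$ on $\min(m,\lfloor1/(2p)\rfloor)$ rows. Each set has mass at least $1/2$ under its distribution $\pi^{i\leftarrow1}$, and (1) applies.

*Unknown i.i.d. law.* The admissible row laws form a simplex of dimension $u-1$, on which $\mathrm{KL}(p\|p')\le2u\|p-p'\|_2^2$. By Pinsker's inequality, a Euclidean net of mesh $\gamma/\sqrt{um}$ yields a $\gamma$-net $\Delta_0$ of size $O(m^{(u-1)/2})$.

Every member of $\mathcal F$ is within $\gamma$ of some $\pi^{i\leftarrow x}$ with $\pi\in\Delta_0$, and $\pi^{i\leftarrow x}\le2u\,\pi$. So $2u\sum_{\pi\in\Delta_0}\pi$ is a $\gamma$-cover.

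Conversely, choose $\Omega(m^{(u-1)/2})$ admissible laws at pairwise Euclidean distance greater than $8/\sqrt m$. Let $S_p$ be the set of databases whose empirical law is within $4/\sqrt m$ of $p$. These sets are disjoint. The empirical law of $m$ samples from $p$ is within $2/\sqrt m$ of $p$ with probability at least $1/2$, and overwriting a row moves it by at most $\sqrt2/m$. Now apply (1).

*Point masses.* Here $\mathcal F$ consists of $N(\mathcal T)$ distinct point masses, so $K_\gamma=(1-\gamma)N(\mathcal T)$. Also $|\Delta|\le N(\mathcal T)$.

*The class $\Delta_\zeta$.* The density $g$ of any $\mu\in\mathcal F$ with respect to the uniform distribution satisfies $\mathbb Eg^2\le2(1+4\zeta^2)^{m-1}\le2e^{4\zeta^2m}$. Since $(g-\lambda)_+\le g^2/(4\lambda)$, the uniform distribution scaled by $\lambda=e^{4\zeta^2m}/(2\gamma)$ is a $\gamma$-cover.

For the lower bound, let $y\in\{0,1\}^{m-1}$. Let $\mu_y\in\mathcal F$ have its last row overwritten by $0$, and let each other row $i$ equal $y_i$ with probability $\frac12+\zeta$. Let $S_y$ be the set of databases that agree with $y$ in at least $(\frac12+\frac\zeta2)(m-1)$ of those rows.

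Put $\theta=e^{-\zeta^2(m-1)/2}$. By Hoeffding's inequality, $\mu_y(S_y)\ge1-\theta$, and each database lies in $S_y$ for at most a fraction $\theta$ of the strings $y$. For a $\gamma$-cover $w$ of mass $K_\gamma$, averaging over $y$ gives
$$1-\theta-\gamma\le\mathbb E_y\,w(S_y)\le\theta K_\gamma.$$
Hence $K_\gamma\ge(1-\gamma)/\theta-1$. ∎
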